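# J-nonexpansive maps: rigidity, factorization and a J-fixed point threshold at p = 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a smooth real Banach space with normalized duality map $J$. Call $T:E\to E^*$ *J-nonexpansive* if $\|Tx-Ty\|\,\|x-y\|\le\langle Jx-Jy,x-y\rangle$ for all $x,y$. These are the maps that remain $J$-pseudocontractive, in the sense of Chidume and Idu, after composition with any linear contraction of $E^*$. In a Hilbert space they are the nonexpansive maps. We ask which such maps exist and when they have $J$-fixed points.

A nonconstant one exists if and only if $J$ is strongly monotone on some ball, and then $E$ is isomorphic to a 2-uniformly convex space. On an infinite-dimensional $L_p$ space they are constant if $2<p<\infty$. If $1<p\le2$, they are, up to a scalar factor, exactly the Lipschitz functions of the Mazur map into $L_2$. For $1<p<\infty$, all of them have $J$-fixed points if and only if $p\notin[3/2,2]$. In every smooth Banach space, reflexive or not, a $J$-nonexpansive map from a nonempty bounded closed convex set $C$ into $J(C)$ has a $J$-fixed point. Applications to $\delta$-monotone maps and Hammerstein equations are given.

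**MSC:** 47H05; 47H09; 47H10; 46B20

**Keywords:** $J$-fixed points; $J$-pseudocontractive mapping; $J$-nonexpansive mapping; uniform convexity; Mazur map

## 1 Introduction

Let $H$ be a real Hilbert space. A map $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$, and *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$, for all $x,y$. The first class supplies the basic examples of the second: projections, resolvents, rotations and translations. Translations show that fixed points need not exist.

### 1.1 J-pseudocontractive maps

Let $E$ be a smooth real Banach space with normalized duality map $J:E\to E^*$, and put
$$D(x,y):=\langle Jx-Jy,x-y\rangle .$$
This is the symmetrization of Alber's Lyapunov functional. Chidume and Idu [1] call $T:E\to E^*$ *J-pseudocontractive* if
$$\langle Tx-Ty,x-y\rangle\le D(x,y)\quad\text{for all }x,y, \tag{1.1}$$
that is, if $J-T$ is monotone. A solution of $Tx=Jx$ is a *J-fixed point*, a notion which goes back to Zegeye [2]. Their main theorem concerns uniformly convex and uniformly smooth spaces. It approximates a $J$-fixed point of a bounded $J$-pseudocontractive map for which $J-T$ is maximal monotone, assuming that such a point exists.

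Hilbert space examples do not transfer readily. Example 2 of [1] proposes the affine projection $Tx=(\lambda,x_2,x_3,\dots)$ from $l_p$ to $l_q$ with $q<p$. If $l_q$ is the dual space, then $p>2$ and the formula does not map $l_p$ into $l_q$. Moreover, (1.1) fails for $x=e_1$, $y=e_1+\beta e_2$ and $0<\beta<1$: its left side is $\beta^2$ and its right side is at most $\beta^p$. This leads one to ask what remains of the nonexpansive maps in this theory.

### 1.2 J-nonexpansive maps

Let $C\subset E$ be convex. We call $T:C\to E^*$ *J-nonexpansive* if
$$\|Tx-Ty\|\,\|x-y\|\le D(x,y)\quad\text{for all }x,y\in C. \tag{1.2}$$
Testing with rank-one operators shows that (1.2) holds exactly when $UT$ satisfies (1.1) for every linear contraction $U$ of $E^*$. The name is due to Chidume, Otubo and Ezea [3], as is, to our recollection, the inequality. Nothing from [3] is used here. All our statements refer to (1.2), and not to similarly named classes defined relative to a fixed point.

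**Question.** Which $J$-nonexpansive maps exist, and when must they have $J$-fixed points?

For Lebesgue spaces the answer is as follows.

**Theorem 1.1** *Let $E=L_p(\mu)$ be infinite-dimensional, $1<p<\infty$, and consider $J$-nonexpansive maps $T:E\to E^*$.*

(a) *If $p>2$, they are all constant.*

(b) *If $p\le2$, they are, up to a positive factor, exactly the maps $S\circ M$, where $M:L_p\to L_2$ is the homogeneous Mazur map and $S:L_2\to E^*$ is Lipschitz.*

(c) *They all have $J$-fixed points if and only if $p<3/2$ or $p>2$. If $p<3/2$ and $\mu$ is nonatomic, the $J$-fixed point is unique.*

For $p<3/2$ there are thus many such maps, but none behaves like a translation. For a general smooth norm, Theorem 3.2 decides whether nonconstant $J$-nonexpansive maps exist. Theorem 4.3 gives $J$-fixed points on bounded closed convex sets.

We know of no earlier classification of these maps. The classical existence theorems for monotone maps [4, 5] assume coercivity or weak compactness, whereas we derive these properties from (1.2). For ordinary nonexpansive maps, the fixed point theorem on bounded closed convex sets has recently been announced for all reflexive spaces [6], and it fails in general Banach spaces [7]. Theorem 4.3 needs no reflexivity. In a related direction, Huang, Peng and Tang [8] compare two notions of strong monotonicity in spaces assumed to be 2-uniformly convex. Here 2-uniform convexity is a conclusion.

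Our main device is to apply (1.2) along zigzag paths instead of segments. This is the classical convexification of a length functional; compare Busemann and Mayer [9].

## 2 Preliminaries

Except in Section 5, $E$ is a nonzero smooth real Banach space. Then $J$ is norm-to-weak\* continuous, and $D$ is continuous and nonnegative. The space is *2-uniformly convex* if its modulus of convexity is at least $c\epsilon^2$ for some $c>0$. Equivalently, $D(x,y)\ge\kappa\|x-y\|^2$ on $E$ for some $\kappa>0$ (Xu [10]). Such a space has cotype 2, and its dual has type 2 [11].

A continuous convex function $\psi$ is *strongly convex* on $C$ if, for some $a>0$,
$$\psi\Big(\frac{y+z}2\Big)\le\frac{\psi(y)+\psi(z)}2-a\|y-z\|^2\quad(y,z\in C). \tag{2.1}$$
This holds with $a=c/8$ if $\langle\psi'(y)-\psi'(z),y-z\rangle\ge c\|y-z\|^2$ on $C$.

**Lemma 2.1** (Browder, Minty; see [4]) *Let $E$ be reflexive and let $A:E\to E^*$ be monotone and norm-to-weak continuous. Then $A$ is maximal monotone and $A^{-1}0$ is convex. If $\langle Ax,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, then $A$ is surjective.*

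The next lemma is a standard way of passing from functions to norms; compare [12, 13]. We include the proof to keep track of the constants.

**Lemma 2.2** *Suppose that a convex $L$-Lipschitz function $\psi$ satisfies (2.1) on a closed ball $B(x_0,\rho)$. Then $E$ is $K$-isomorphic to a space with modulus of convexity at least $\epsilon^2/K$, where $K$ depends only on $a,\rho,L$.*

*Proof* For $\|y\|\le\rho$ put $f(y)=\frac12(\psi(x_0+y)+\psi(x_0-y))-\psi(x_0)$. This function is even and $L$-Lipschitz, satisfies (2.1), and obeys $4a\|y\|^2\le f(y)\le L\|y\|$. Hence $W=\{f\le a\rho^2\}$ lies between $B(0,a\rho^2/L)$ and $B(0,\rho/2)$, and it is the unit ball of an equivalent norm $|\cdot|$.

Write the midpoint of $y,z\in W$ as $m=|m|m'$ with $|m'|=1$. Then $f(m')=a\rho^2$, so
$$a\|y-z\|^2\le f(m')-f(m)\le\tfrac12L\rho(1-|m|).\qquad\square$$

**Lemma 2.3** *For unit vectors $u,v$ and $r,s\ge0$,*
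$$D(ru,sv)=(r-s)^2+rs\,D(u,v). \tag{2.2}$$
*If $x_1+x_3=x_2+x_4$, then*
$$D(x_1,x_3)+D(x_2,x_4)=D(x_1,x_2)+D(x_2,x_3)+D(x_3,x_4)+D(x_4,x_1). \tag{2.3}$$

*Proof* Identity (2.2) follows by expanding and using the homogeneity of $J$. In (2.3), $Jx_1$ is paired with $x_1-x_3$ on the left and with $2x_1-x_2-x_4=x_1-x_3$ on the right. The other three vertices are treated alike. □

**Lemma 2.4** *A $J$-nonexpansive map $T$ on a convex set $C$ is norm continuous. If $C=E$, then $T$ is 1-Lipschitz on each ray from the origin, and $x\mapsto T(rx)/r$ is $J$-nonexpansive for every $r>0$.*

*Proof* Let $x\ne z$ belong to $C$, and put $w=x+t(z-x)$ with $0<t<1$. Applying (1.2) to $(y,w)$ and $(w,x)$ gives
$$\limsup_{y\to x}\|Ty-Tx\|\le\frac{2D(x,w)}{\|x-w\|}=\frac{2\langle Jw-Jx,z-x\rangle}{\|z-x\|}.$$
The right side tends to zero with $t$. The other assertions follow from (2.2). □

Now let $E=L_p(\mu)$ with $1<p\le2$. Define
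$$\chi(s)=p-1+(2-p)s^2,\qquad
\lambda_p=\min_{0<s\le1}\frac{\chi(s)}s=
\begin{cases}2\sqrt{(p-1)(2-p)},&1<p\le3/2,\\ 1,&3/2\le p\le2.\end{cases}$$
Note that $\lambda_p<1$ exactly when $p<3/2$.

Let $F$ be the span of finitely many disjointly supported nonzero functions. Let $F^\circ$ consist of the points of $F$ whose coordinates are all nonzero. On $F^\circ$ the function $\frac12\|\cdot\|^2$ is smooth, with Hessian
$$Q_z(h)=(p-1)\|z\|^{2-p}\int_{\{z\ne0\}}|z|^{p-2}h^2\,d\mu+(2-p)\frac{\langle Jz,h\rangle^2}{\|z\|^2}. \tag{2.4}$$
In particular,
$$Q_z(h)=\|z\|^2\chi(s)\quad\text{if }|h|=|z|\text{ and }\langle Jz,h\rangle=s\|z\|^2. \tag{2.5}$$
Let $z:[t_0,t_1]\to F^\circ$ be piecewise $C^1$ with nonvanishing derivative. Summing (1.2) over fine partitions gives, for every $J$-nonexpansive $T:E\to E^*$,
$$\|Tz(t_1)-Tz(t_0)\|\le\int_{t_0}^{t_1}\frac{Q_{z(t)}(z'(t))}{\|z'(t)\|}\,dt. \tag{2.6}$$

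Write $a^{\langle r\rangle}=|a|^r\operatorname{sgn}a$. The *homogeneous Mazur map* [14] is given by $Mx=\|x\|^{1-p/2}x^{\langle p/2\rangle}$ and $M0=0$. It is a norm-preserving bijection of $L_p$ onto $L_2$.

**Lemma 2.5** *For $1<p\le2$ and $x,y\in L_p(\mu)$,*
$$D(x,y)\ge(p-1)\|x-y\|^2, \tag{2.7}$$
$$D(x,y)\ge\lambda_p\,\big|\|x\|-\|y\|\big|\,\|x-y\|, \tag{2.8}$$
$$\frac{4(p-1)}{p^2}\|Mx-My\|_2^2\le D(x,y)\le2\|Mx-My\|_2^2. \tag{2.9}$$

Inequality (2.7) is well known [10, 15], and (2.9) rests on scalar inequalities of Stroock–Varopoulos type.

*Proof* For (2.7) and (2.8) we may assume, by density, that $x\neq y$ are simple functions. Put $h=y-x$ and $z=x+th$. For a suitable $F$ we have $z\in F^\circ$ for all but finitely many $t$.

Let $\sigma=\frac d{dt}\|z\|=\langle Jz,h\rangle/\|z\|$, so that $|\sigma|\le\|h\|$. Hölder's inequality in (2.4) gives
$$Q_z(h)\ge(p-1)\|h\|^2+(2-p)\sigma^2=\|h\|^2\chi\big(|\sigma|/\|h\|\big)\ge\lambda_p|\sigma|\,\|h\|.$$
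The function $t\mapsto\langle Jz,h\rangle$ is nondecreasing, so $D(x,y)\ge\int_0^1Q_z(h)\,dt$. Both inequalities follow.

By (2.2), used in $L_p$ and in $L_2$, it suffices to prove (2.9) for unit vectors. For these it follows by integrating
$$\frac{4(p-1)}{p^2}\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2\le\big(a^{\langle p-1\rangle}-b^{\langle p-1\rangle}\big)(a-b)\le2\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2 .$$
The left inequality is Cauchy–Schwarz applied to $\int_b^a|t|^{p/2-1}dt$. The right one follows from
$$2|ab|^{p/2}\le|a|^{p-1}|b|+|a||b|^{p-1}\le|a|^p+|b|^p,$$
using the first bound if $ab\ge0$ and the second if $ab<0$. □

## 3 Main results

We first show that (1.2) improves itself in two ways.

**Theorem 3.1** *Let $E$ be smooth and let $T:E\to E^*$ be $J$-nonexpansive. For all $x,y\in E$,*
$$\|Tx-Ty\|\le3\sqrt{D(x,y)}, \tag{3.1}$$
$$\|Tx-T0\|\,\|x-y\|\le5\|x\|\sqrt{D(x,y)}. \tag{3.2}$$

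*Proof* If $x=0$ or $y=0$, use Lemma 2.4. Otherwise write $x=ru$ and $y=sv$ with $r,s>0$ and unit vectors $u,v$. Put $d=D(u,v)$ and $\Delta=\sqrt{D(x,y)}$, so that $\Delta^2=(r-s)^2+rsd$.

For (3.1), assume $r\le s$. The case $\Delta=0$ follows from (1.2). If $\Delta\ge s$, passing through the origin gives $\|Tx-Ty\|\le r+s\le2\Delta$. In the remaining case let $r'=s-\Delta\in(0,r]$. Then
$$\|Tx-T(r'u)\|\le r-r'\le\Delta,\qquad D(r'u,y)=\Delta^2+r'sd\le2\Delta^2,\qquad\|r'u-y\|\ge\Delta .$$
Hence $\|T(r'u)-Ty\|\le2\Delta$, and (3.1) follows.

For (3.2), put $\tau=\|Tx-T0\|/r\le1$. We claim that
$$\tau\|u-v\|\le4\sqrt d. \tag{3.3}$$
We may assume $u\ne v$ and $d<1$. Fix $0<\alpha<1$ and approach the origin along the zigzag
$$ru,\quad r\alpha v,\quad r\alpha^2u,\quad r\alpha^3v,\quad\dots$$
We have $\|u-v\|\le\|u-\alpha v\|+1-\alpha\le2\|u-\alpha v\|$, and likewise with $u,v$ interchanged. Thus step $n\ge0$ has length at least $r\alpha^n\|u-v\|/2$. By (2.2), the value of $D$ on this step is $r^2\alpha^{2n}((1-\alpha)^2+\alpha d)$. Summing (1.2) gives
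$$\tau\|u-v\|\le2\Big(1-\alpha+\frac d{1-\alpha}\Big).$$
Take $1-\alpha=\sqrt d$, or let $\alpha\to1$ if $d=0$. This proves (3.3).

Finally, $\|x-y\|\le|r-s|+\sqrt{rs}\,\|u-v\|$. Hence $\tau\|x-y\|\le|r-s|+4\sqrt{rsd}\le5\Delta$. □

**Theorem 3.2** *For a smooth Banach space $E$, the following are equivalent.*

(i) *There is a nonconstant $J$-nonexpansive map $T:E\to E^*$.*

(ii) *There is $\kappa>0$ such that $D(x,y)\ge\kappa\|x-y\|^2$ on some ball.*

*Moreover, suppose that a $J$-nonexpansive $T:E\to E^*$ satisfies $\|Tu-T0\|\ge\tau\|u\|$ for some $u\ne0$ and $\tau>0$. Then $E$ is $K$-isomorphic to a space with modulus of convexity at least $\epsilon^2/K$, where $K$ depends only on $\tau$.*

*Proof* Under (i) there are such $u$ and $\tau$. By Lemma 2.4, $\tau\le1$, and we may rescale so that $\|u\|=1$. Put $\rho=\tau^2/108$. For $x\in B(u,\rho)$ we have $D(x,u)\le3\rho$, so (3.1) gives $\|Tx-T0\|\ge\tau/2$. By (3.2),
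$$D(x,y)\ge(\tau/20)^2\|x-y\|^2\quad\text{on }B(u,\rho).$$
This is (ii). Lemma 2.2, applied to $\frac12\|\cdot\|^2$, gives the last assertion.

Conversely, let (ii) hold on the closed ball $B(x_0,\rho)$. Put $f(x)=\kappa\max\{0,\rho-\|x-x_0\|\}$ and $Tx=f(x)\xi$, where $\xi\in E^*$ has norm one. If $f(x)\ne f(y)$, then $[x,y]$ meets the ball in a segment $[x',y']$ with $f(x')=f(x)$ and $f(y')=f(y)$. Monotonicity of $J$ along $[x,y]$ gives
$$\frac{D(x,y)}{\|x-y\|}\ge\frac{D(x',y')}{\|x'-y'\|}\ge\kappa\|x'-y'\|\ge|f(x)-f(y)|.\qquad\square$$

**Corollary 3.3** *Let $E$ be smooth and 2-uniformly convex, with $D(x,y)\ge\kappa\|x-y\|^2$. A map $T:E\to E^*$ is $J$-nonexpansive if $\|Tx-Ty\|^2\le\kappa D(x,y)$ for all $x,y$, and only if $\|Tx-Ty\|^2\le9D(x,y)$ for all $x,y$.*

*Proof* For sufficiency, multiply by $\|x-y\|^2\le D(x,y)/\kappa$. Necessity is (3.1). □

A convex domain need not contain rays or interior points. In that setting the parallelogram law (2.3) takes the place of (2.2).

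**Theorem 3.4** *Let $C$ be a bounded convex subset of a smooth Banach space $E$. If there is a nonconstant $J$-nonexpansive map $T:C\to E^*$, then some convex function on $E$, Lipschitz on bounded sets, is strongly convex on $C$.*

*Proof* Let $R=\sup_{z\in C}\|z\|$, and choose $a,b\in C$ with $\gamma:=\|Ta-Tb\|>0$. For $z\in E$ and $0\le t\le1$ put
$$z_t=(1-\epsilon)\big((1-t)a+tb\big)+\epsilon z .$$
By Lemma 2.4 we can fix $\epsilon,s_0\in(0,1/2)$ such that
$$\|Tz_t-Ta\|\le\gamma/4,\qquad\|Tz_{1-t}-Tb\|\le\gamma/4\qquad(z\in C,\ 0\le t\le s_0). \tag{3.4}$$
Set $e=(1-\epsilon)(b-a)$ and $\sigma=\min\{\gamma/(32R^2),\,s_0/(2R)\}$.

Given distinct $z,w\in C$, put $k=\epsilon(w-z)$, $s=\sigma\|k\|$ and $G(t)=Tz_t+Tw_t$. Then $s\le s_0$ and $s\|e\|\le\|k\|/2$. For $0\le t\le1-s$, the points $z_t,z_{t+s},w_{t+s},w_t$ form a parallelogram in $C$. Its diagonals $se\pm k$ have norm at least $\|k\|/2$. Applying (1.2) to the diagonals and then using (2.3), we get
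$$\tfrac12\|k\|\,\|G(t+s)-G(t)\|\le D(z_t,z_{t+s})+D(w_t,w_{t+s})+D(z_t,w_t)+D(z_{t+s},w_{t+s}).$$
Integrate over $[0,1-s]$. By (3.4),
$$\int_0^{1-s}\|G(t+s)-G(t)\|\,dt\ge\Big\|\int_{1-s}^1G-\int_0^sG\Big\|\ge\gamma s .$$
Also,
$$\int_0^{1-s}D(z_t,z_{t+s})\,dt=s\Big(\int_{1-s}^1-\int_0^s\Big)\langle Jz_t,e\rangle\,dt\le4R^2s^2,$$
and the same holds for $w$. With $I=\int_0^1D(z_t,w_t)\,dt$, it follows that $\frac12\gamma s\|k\|\le8R^2s^2+2I$. The choice of $\sigma$ gives
$$I\ge\frac{\gamma\sigma\epsilon^2}8\|w-z\|^2 .$$
Now let $\psi(z)=\frac12\int_0^1\|z_t\|^2dt$. Then $I=\langle\psi'(w)-\psi'(z),w-z\rangle$, so $\psi$ has the required properties. □

**Corollary 3.5** *Let $E$ be smooth and not isomorphic to a 2-uniformly convex space. Then every $J$-nonexpansive map on a convex set with nonempty interior is constant.*

*Proof* Otherwise choose a bounded convex subset containing a closed ball and two points with different images. Theorem 3.4 and Lemma 2.2 give a contradiction. □

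**Theorem 3.6** *Let $E=L_p(\mu)$.*

(a) *If $2<p<\infty$ and $\dim E=\infty$, every $J$-nonexpansive $T:E\to E^*$ is constant. This remains true for every equivalent smooth norm.*

(b) *Let $1<p\le2$, and write $T:E\to E^*$ as $T=S\circ M$. Then*
$$\operatorname{Lip}(S)\le\frac{2(p-1)}p\ \Longrightarrow\ T\text{ is }J\text{-nonexpansive}\ \Longrightarrow\ \operatorname{Lip}(S)\le3\sqrt2 .$$

*Proof* In (a), $E$ contains $l_p$ and so does not have cotype 2. Apply Corollary 3.5. Part (b) follows from Corollary 3.3, (2.7) and (2.9). □

The exponent $3/2$ appears when we ask how fast these maps can grow.

**Theorem 3.7** *Let $E=L_p(\mu)$, $1<p\le2$, and let $T:E\to E^*$ be $J$-nonexpansive.*

(a) *If $\mu$ is nonatomic, then*
$$\|T(ru)-T(r'u)\|\le\lambda_p|r-r'|\qquad(\|u\|=1,\ r,r'\ge0).$$
*The constant is attained by the $J$-nonexpansive map $x\mapsto\lambda_p\|x\|\xi$, where $\|\xi\|=1$.*

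(b) *If $p<3/2$ and $\dim E=\infty$, then $\|Tx-T0\|\le\theta_p\|x\|$ for all $x$, where $\theta_p<1$ depends only on $p$.*

*Proof* (a) The last assertion is (2.8). For the estimate we may assume $0<r<r'$, by continuity.

Fix a rational number $s=1-2k/n\in(0,1]$, and split $u$ into $n$ disjointly supported pieces of equal norm. Let $F$ be their span. Let $h_i$ be obtained from $u$ by changing the sign of $k$ cyclically consecutive pieces, starting with the $i$th. Then
$$|h_i|=|u|,\qquad\langle Ju,h_i\rangle=s,\qquad\sum_{i=1}^nh_i=nsu .$$
Join $ru$ to $r'u$ by a polygon that runs $m$ times through the steps $(r'-r)h_i/(mns)$, $i=1,\dots,n$. Its length is $(r'-r)/s$, and it stays within $O(1/m)$ of $[ru,r'u]\subset F^\circ$. On that segment $Q_z(h_i)=Q_u(h_i)=\chi(s)$, by (2.5). Letting $m\to\infty$ in (2.6) gives
$$\|T(r'u)-T(ru)\|\le(r'-r)\chi(s)/s .$$
Take the infimum over $s$.

(b) First let $u$ be a unit vector which is disjoint from some unit vector $w$. Consider the hyperbola
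$$z(t)=e^tu+e^{-t}w,\qquad t\ge0 .$$
Here $|z'|=|z|$ and $\frac d{dt}\|z\|=s\|z\|$, where $s=\tanh(pt)$. By (2.5), the integrand in (2.6) is $\|z\|\chi(s)$. Observe that
$$s-\chi(s)=(1-s)\big((2-p)s-(p-1)\big).$$
Since $p<3/2$, there is $t_0$ with $\tanh(pt_0)=(p-1)/(2-p)$, and $s-\chi(s)>0$ for all $t>t_0$. The number
$$g=\int_{t_0}^{t_0+1}\|z\|\,(s-\chi(s))\,dt$$
is positive and depends only on $p$.

Take $t_1\ge t_0+1$ and put $\beta=e^{-2t_1}$. The curve $\sqrt\beta\,z(t)$, $t_0\le t\le t_1$, ends at $y=u+\beta w$. Join the origin to its initial point along a ray, and then use (2.6). This gives
$$\|Ty-T0\|\le\sqrt\beta\Big(\|z(t_0)\|+\int_{t_0}^{t_1}\|z\|\chi(s)\,dt\Big)\le\|y\|-g\sqrt\beta .$$
Furthermore, $\|y\|\le1+\beta^p$ and $D(u,y)=(1+\beta^p)^{(2-p)/p}\beta^p\le2\beta^p$. By (3.1),
$$\|Tu-T0\|\le1+\beta^p+3\sqrt2\,\beta^{p/2}-g\beta^{1/2}.$$
Because $p>1$, the right side is less than 1 for some small $\beta$ depending only on $p$. Call this value $\theta_p$.

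Since $\dim E=\infty$, there are infinitely many disjoint sets $S_n$ of finite positive measure. For any $u\in E$ we have $\|u1_{S_n}\|\to0$. So the vectors just treated are dense in the unit sphere. Continuity and rescaling (Lemma 2.4) complete the proof. □

## 4 Application to J-fixed points

Let $E$ be reflexive and smooth. Suppose that a $J$-nonexpansive $T:E\to E^*$ satisfies $\|Tx-T0\|\le\theta\|x\|$ with $\theta<1$. Then
$$\langle Jx-Tx,x\rangle\ge(1-\theta)\|x\|^2-\|T0\|\,\|x\|, \tag{4.1}$$
so $T$ has a $J$-fixed point by Lemmas 2.1 and 2.4. The following theorem, together with Theorem 3.6, proves Theorem 1.1.

**Theorem 4.1** *Let $E=L_p(\mu)$ be infinite-dimensional, $1<p<\infty$. Every $J$-nonexpansive map $T:E\to E^*$ has a $J$-fixed point if and only if $p\notin[3/2,2]$. If $p<3/2$ and $\mu$ is nonatomic, this point is unique.*

*Proof* If $p>2$, then $T$ is constant and $J$ is onto. If $p<3/2$, use Theorem 3.7(b) and (4.1). If $3/2\le p\le2$, then $\lambda_p=1$, and (2.8) shows that
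$$Tx=(1+\|x\|)\xi,\qquad\|\xi\|=1,$$
is $J$-nonexpansive. It has no $J$-fixed point, since $\|Tx\|>\|Jx\|$.

For uniqueness, let $p<3/2$, let $\mu$ be nonatomic, and suppose that $T$ has two $J$-fixed points. By Lemma 2.1, $T=J$ on the segment between them. Write the line containing it as $x_0+\mathbb Rh$, with $\|h\|=1$ and $\langle Jh,x_0\rangle=0$. Choose an open interval $I$, not containing 0, such that $x_0+th$ is $J$-fixed for $t\in I$. We show that $x_0=0$.

For two points $z,z'$ of the segment, (1.2) gives $\langle Jz-Jz',z-z'\rangle=\|Jz-Jz'\|\,\|z-z'\|$. By smoothness, $Jz-Jz'$ is a multiple of $Jh$. Hence, for some $\zeta\in E^*$ with $\langle\zeta,h\rangle=0$,
$$J(x_0+th)=\zeta+g(t)Jh\qquad(t\in I).$$
With $c=\langle\zeta,x_0\rangle$ we obtain
$$\|x_0+th\|^2=c+tg(t),\qquad\frac d{dt}\|x_0+th\|^2=2g(t).$$
Thus $g$ is differentiable and $tg'=g$. So $g(t)=\alpha t$, and $\alpha>0$ by (2.7).

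For almost every $\omega$, with $a=x_0(\omega)$ and $b=h(\omega)$, the formula $Jx=\|x\|^{2-p}x^{\langle p-1\rangle}$ now shows that
$$(c+\alpha t^2)^{(2-p)/2}(a+tb)^{\langle p-1\rangle}$$
is an affine function $a'+tb'$ of $t\in I$. (Use rational $t$ first, and then continuity.) Suppose $a\ne0$. Logarithmic differentiation on a subinterval gives the identity of rational functions
$$\frac{(2-p)\alpha t}{c+\alpha t^2}+\frac{(p-1)b}{a+tb}=\frac{b'}{a'+tb'}.$$
A pole of the right side has residue 1. If $c\ne0$, the first term on the left has two complex poles with residue $(2-p)/2$, and the second term shares at most one of them. If $c=0$, the first term has a pole at 0 with residue $2-p$, and the second term is regular there. Both cases are impossible, so $x_0=0$.

There are therefore two $J$-fixed points $ru\ne r'u$ on one ray, with $\|u\|=1$. They satisfy $\|T(ru)-T(r'u)\|=|r-r'|$, contrary to Theorem 3.7(a). □

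**Remark 1** In an infinite-dimensional $L_p$ with $1<p<3/2$, every $J$-nonexpansive $T:E\to E^*$ thus satisfies all the hypotheses on the operator in [1, Theorem 3.5]. It is bounded and $J$-pseudocontractive, $J-T$ is maximal monotone, and a $J$-fixed point exists.

A threshold of a similar kind holds in general.

**Corollary 4.2** *There is an absolute constant $K$ with the following property. If a smooth reflexive space $E$ carries a $J$-nonexpansive map $T:E\to E^*$ without $J$-fixed points, then $E$ is $K$-isomorphic to a space with modulus of convexity at least $\epsilon^2/K$.*

*Proof* By (4.1), $\|Tu-T0\|>\frac12\|u\|$ for some $u$. Apply Theorem 3.2. □

**Theorem 4.3** *Let $C$ be a nonempty bounded closed convex subset of a smooth Banach space. Every $J$-nonexpansive map $T:C\to J(C)$ has a $J$-fixed point.*

*Proof* If $T$ is constant, with value $Jy$ for some $y\in C$, then $y$ is $J$-fixed. Otherwise let $\psi$ be given by Theorem 3.4, with constant $a$ in (2.1).

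We first check that $C$ is weakly compact; compare [13]. Let $C_1\supset C_2\supset\cdots$ be nonempty closed convex subsets of $C$. The numbers $m_n=\inf_{C_n}\psi$ increase to a finite limit $m$. Choose $z_n\in C_n$ with $\psi(z_n)\le m_n+1/n$. For $l>n$, (2.1) gives
$$a\|z_n-z_l\|^2\le m-m_n+1/n .$$
So $(z_n)$ converges to a point of $\bigcap C_n$. By Šmulian's criterion, $C$ is weakly compact.

The map $A=J-T$ is monotone and norm-to-weak\* continuous. The closed convex sets
$$\{x\in C:\langle Ay,y-x\rangle\ge0\},\qquad y\in C,$$
have the finite intersection property. This follows from monotonicity and the solvability of continuous variational inequalities on finite-dimensional compact convex sets [5]. Let $x$ be a common point. Replacing $y$ by $x+t(y-x)$ and letting $t\downarrow0$ gives $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

Choose $y\in C$ with $Jy=Tx$. Then $D(x,y)\le0$. But
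$$D(x,y)=(\|x\|-\|y\|)^2+\big(\|x\|\|y\|-\langle Jx,y\rangle\big)+\big(\|x\|\|y\|-\langle Jy,x\rangle\big),$$
and each term is nonnegative. Hence $\|Jx\|=\|y\|$ and $\langle Jx,y\rangle=\|y\|^2$. By smoothness, $Jx=Jy=Tx$. □

## 5 Application to δ-monotone maps

The identity of a Hilbert space is nonexpansive, so one may ask when a multiple $\delta J$, $\delta>0$, is $J$-nonexpansive. This is the case $A=J$ of the condition
$$\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|\,\|x-y\|. \tag{5.1}$$
Maps satisfying (5.1) are called *$\delta$-monotone*. Kovalev [16] studied them in Hilbert spaces. Up to isomorphism, no other spaces can occur.

**Theorem 5.1** *Let $\Omega$ be an open convex subset of a real Banach space $E$. If a nonconstant map $A:\Omega\to E^*$ satisfies (5.1) with $\delta>0$, then $E$ is $(2/\delta)$-isomorphic to a Hilbert space. The constant 2 cannot be replaced by a smaller absolute constant.*

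*Proof* Choose $a,b\in\Omega$ with $Aa\ne Ab$, and let $F$ be a finite-dimensional subspace containing them. The map $A_Fx=(Ax)|_F$ satisfies (5.1) on $\Omega\cap F$. Being monotone, it is locally bounded and continuous almost everywhere. Fix a relatively compact open convex subset $\Omega'$ of $\Omega\cap F$ containing $a$ and $b$. By the triangle inequality, all sufficiently fine mollifications of $A_F$ satisfy (5.1) on $\Omega'$.

One of these mollifications is nonconstant. Otherwise $A_F$ would be constant almost everywhere on $\Omega'$, hence everywhere on $\Omega'$ by monotonicity. This contradicts $\langle Aa-Ab,a-b\rangle>0$. Differentiating at a suitable point gives a nonzero linear map $B:F\to F^*$ with
$$Q(h):=\langle Bh,h\rangle\ge\delta\|Bh\|\,\|h\|.$$

Fix unit vectors $k,k'\in F$. Put $f=\delta\langle B\,\cdot\,,k\rangle$, and choose $g\in F^*$ with $\|g\|=g(k')=1$. Let $(\cdot,\cdot)$ be any inner product with $(h,h)\ge Q(h)$, and let $|\cdot|_*$ be its dual norm. Then $|f(h)g(h)|\le(h,h)$ for all $h$.

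Write $f=|f|_*(u,\cdot)$ and $g=\pm|g|_*(v,\cdot)$, where $u,v$ are Euclidean unit vectors and $(u,v)\ge0$. Testing with $h=u+v$ gives $|f|_*|g|_*\le2$. Hence $f(k)g(k')\le2\sqrt{(k,k)(k',k')}$. Letting the quadratic form of the inner product decrease to $Q$, we obtain
$$\delta Q(k)\le2\sqrt{Q(k)Q(k')}.$$
Since $Q\ne0$, a multiple $Q_F$ of $Q$ satisfies $\|h\|^2\le Q_F(h)\le4\delta^{-2}\|h\|^2$ on $F$. A limit along a cofinal ultrafilter on the subspaces $F$ gives such a quadratic form on $E$.

For sharpness, note that Euclidean vectors satisfy $|(f,h)(g,h)|\le\frac12(|f||g|+|(f,g)|)|h|^2$. Taking a sign vector for $f$ and a coordinate vector for $g$ gives
$$\|h\|_1\|h\|_\infty\le\tfrac12(1+\sqrt n)\|h\|_2^2 .$$
So the identity $l_1^n\to l_\infty^n$ satisfies (5.1) with $\delta=2/(1+\sqrt n)$. The distance from $l_1^n$ to $l_2^n$ is $\sqrt n=2/\delta-1$. □

## 6 Application to Hammerstein integral equations

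Let $E$ be uniformly convex and uniformly smooth, and let $F:E\to E^*$ and $K:E^*\to E$ be monotone. Give $E\times E^*$ the norm $(\|u\|^2+\|v\|^2)^{1/2}$, and let $J_*$ be the duality map of $E^*$. For $\lambda>0$, solutions of $u+KFu=0$ correspond to $J$-fixed points of the $J$-pseudocontractive map
$$T_\lambda[u,v]=\big[Ju-\lambda(Fu-v),\ J_*v-\lambda(Kv+u)\big].$$
This reduction is used in [1] with $\lambda=1$. In a Hilbert space, $T_\lambda$ is a strict contraction for small $\lambda$ whenever $F$ and $K$ are Lipschitz and strongly monotone. No assumption on $F$ and $K$ gives an analog of this in other isomorphism classes.

**Corollary 6.1** *Let $E$ be uniformly convex, uniformly smooth and not isomorphic to a Hilbert space. Then every $J$-nonexpansive map on a ball of $E\times E^*$ is constant. In particular, for all $F$, $K$ and $\lambda>0$, the map $T_\lambda$ is not $J$-nonexpansive on any ball.*

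*Proof* If there were a nonconstant one, Corollary 3.5 would give equivalent 2-uniformly convex norms on both $E$ and $E^*$. Then $E$ would have cotype 2 and type 2, and so would be isomorphic to a Hilbert space by Kwapień's theorem [17]. Finally, the first component of $T_\lambda[u,v]$ is injective in $v$, so $T_\lambda$ is nonconstant on every ball. □

## 7 Conclusion

$J$-pseudocontractive maps exist in abundance on every smooth space, but their $J$-nonexpansive subclass depends sharply on the norm. On infinite-dimensional $L_p$ spaces there are three regimes for maps defined on the whole space.

| Range of $p$ | $J$-nonexpansive maps | $J$-fixed points |
|---|---|---|
| $1<p<3/2$ | Lipschitz functions of $M$, up to a factor | always exist |
| $3/2\le p\le2$ | Lipschitz functions of $M$, up to a factor | may fail to exist |
| $2<p<\infty$ | constants only | always exist |

For nonatomic measures, the transition at $3/2$ is measured exactly by the growth constant $\lambda_p$. We have not determined the best growth constant in $l_p$ for $1<p<3/2$.
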